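# The Exact Exponent of Totally Unimodular Formulations for Single-Source Concave Cost Flow over a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract** He, Ahmed and Nemhauser solve concave cost flow problems over a grid with $T$ periods by turning them into shortest path problems, whose size has an exponent that grows with the number of echelons. We determine how far this approach can be improved. Suppose there is one source, the sinks lie in a fixed set $K$ of echelons, and $\sigma=\sum_{l\in K}l$. Then there is a shortest path formulation of size $O(T^{\sigma+1})$. In the worst case, every linear program with a cost-independent totally unimodular system and an objective linear in the cost values has size at least $T^{\sigma+1-o(1)}$. This covers reformulations as minimum cost flow, assignment and minimum cut problems. For $L$-echelon lot-sizing the optimal exponent is $L+1$, although unrestricted linear programs of size $O(LT^4)$ exist. For the same model with fixed-charge costs, the exponent is at least $L$.

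**Keywords** Min concave cost flow · Grid network · Extended formulation · Total unimodularity

## 1 Introduction

This paper asks how large a network flow reformulation of concave cost flow over a grid (CFG) has to be. The grid has nodes $v_{l,t}$ for *echelons* $l=0,\dots,L$ and *periods* $t=1,\dots,T$. Its arcs are the *forward* arcs $(v_{l,t},v_{l,t+1})$ and the *downward* arcs $(v_{l,t},v_{l+1,t})$. For a feasible supply vector $b$, CFG is the problem

$$\mathrm{OPT}(c)=\min\Big\{\sum_\alpha c_\alpha(f_\alpha):\ f\ge0,\ \ f(\delta^+(v))-f(\delta^-(v))=b(v)\ \text{ for all }v\Big\}.$$

Each $c_\alpha:[0,\infty)\to[0,\infty)$ is concave, satisfies $c_\alpha(0)=0$, and is given by a value oracle. The minimum is attained at an *extreme flow*, that is, one whose support is a forest.

He, Ahmed and Nemhauser [8] solve several cases of CFG by computing a shortest path in a state graph. The graph depends only on $b$, and its arc lengths are sums of oracle values. With sources in echelon $0$ and sinks in echelon $L$, it has $O(T^{4L+1})$ arcs. They also ask about extended formulations, in particular for fixed-charge costs. The following definition includes their reduction.

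**Definition 1** A *formulation* of an instance $(L,T,b)$ for a class of costs consists of a system $Mz\le\beta$ and an objective $\gamma_0(c)+\gamma(c)^\top z$ whose minimum over the system is $\mathrm{OPT}(c)$ for every $c$ in the class. The system does not depend on $c$, and each objective coefficient is a fixed linear combination of oracle values. The *size* is the number of rows plus the number of columns of $M$. The formulation is *TU* if $M$ is totally unimodular.

The class consists of all concave costs as above unless stated otherwise. No integrality is required of $\beta$ or $\gamma$, and the formulation need not be efficiently constructible.

Fix $L$ and a nonempty set $K\subseteq\{1,\dots,L\}$, and put $\sigma=\sum_{l\in K}l$. We prove two results for the single source $v_{0,1}$.

1. Every instance with sinks in the echelons of $K$ has a shortest path formulation of size $O(T^{\sigma+1})$. Some such instances have no TU formulation of size below $T^{\sigma+1-o(1)}$.
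2. For $K=\{L\}$, some instances need size $T^{L-o(1)}$ even if the TU formulation only has to be valid for fixed-charge costs.

The lower bounds use no complexity assumption. They concern formulations, not the running time of arbitrary algorithms. Three cases show what they mean for the models of [8].

*Sinks in the last echelon.* With one source the optimal exponent is $L+1$. With arbitrary sources in echelon $0$, the exponent $4L+1$ can be lowered to $L+2$, but not below $L+1$.

*Sinks in the last two echelons.* With one source the optimal exponent is $2L$. This is therefore a lower bound with many sources.

*Sinks in all echelons.* With one source the optimal exponent is $L(L+1)/2+1$.

We now place these results among earlier work. Eppen and Martin [3] gave the shortest path formulation of single-echelon lot-sizing. Zangwill's recursion [19] for $K=\{L\}$ takes $O(LT^4)$ steps [18]. It splits a subproblem into two, so the linear program obtained from it by the method of Martin, Rardin and Campbell [12] lives on a hypergraph. Our bounds show that no TU formulation of size polynomial in $L$ and $T$ can replace this program. Erickson et al. [4] extend the splitting idea to other networks. Zhang et al. [20] and Zhao and Zhang [21] give algorithms and extended formulations for intermediate demands. Ahmed et al. [1] handle sources in one echelon and arbitrary sinks by a shortest path formulation of size $T^{O(L^2)}$. Both [1] and [21] prove NP-hardness when the number of sink echelons varies. This gives no exponent for fixed $L$ and does not apply to $K=\{L\}$.

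The closest lower bounds are those of Fiorini and Pashkovich [5], for uncapacitated flow formulations of matching and tour polytopes. We borrow their use of nonnegative projections and of valid equations along partial paths. Trees were used to separate monotone branching programs from monotone circuits by Hrubeš and Yehudayoff [9], and Komarath et al. [11] identified pathwidth as the relevant parameter. To treat all TU systems without losing anything in the exponent, we combine Seymour's decomposition [16] with a tree searching argument in the style of Parsons [14]. Cographic pieces are handled by an adversary argument adapted from monotone circuit complexity [7, 10, 15].

Section 2 proves the upper bounds. Section 3 proves a lower bound for polytopes of tree labelings, and Section 4 embeds these polytopes in the grid. Section 5 treats fixed-charge costs, and Section 6 lists the remaining gaps.

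## 2 The shortest path formulation.

Let $D_{l,t}$ be the demand in echelon $l$ up to period $t$, with $D_{0,t}=0$. Let $P_t$ be the supply up to period $t$.

**Theorem 1** *Fix $L$. An instance with the single source $v_{0,1}$ and sinks in the echelons of $K$ has a shortest path formulation of size $O(T^{\sigma+1})$. An instance with sources in echelon $0$ and sinks in echelon $L$ has one of size $O(T^{L+2})$.*

*Proof* We use cumulative quantities as states, as in [18]. Let $u_{l,t}$ be the flow entering echelon $l$ up to period $t$, with $u_{0,t}=P_t$ and $u_{L+1,t}=u_{l,0}=0$. The downward arc into $v_{l,t}$ carries $u_{l,t}-u_{l,t-1}$. The forward arc out of $v_{l,t}$ carries $u_{l,t}-u_{l+1,t}-D_{l,t}$.

Process the pairs $(t,l)$ in lexicographic order. Step $(t,l)$ starts from the state
$$(u_{1,t},\dots,u_{l-1,t},u_{l,t-1},\dots,u_{L,t-1})$$
and replaces $u_{l,t-1}$ by $u_{l,t}$. It pays for the downward arc into $v_{l,t}$, the forward arc out of $v_{l-1,t}$, and, if $l=L$, the forward arc out of $v_{L,t}$. We require these flows to be nonnegative, and the forward quantities to vanish when $t=T$. Each path through all the steps is then a feasible flow with the correct cost. It suffices to keep the transitions used by extreme flows.

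With one source, an extreme flow enters each node on at most one arc, so each sink is served along a unique path. Take two sinks in an echelon $m\ge l$. The path to the earlier sink enters echelon $l$ no later than the other path. Otherwise the two paths would meet after entering echelon $l$ on different arcs. Hence
$$u_{l,t}=\sum_{m\in K,\ m\ge l}D_{m,j_m}\quad\text{for some } j_m\in\{0,\dots,T\}.$$
So each step has $O(T^\sigma)$ states. Step $(t,l)$ changes the state only if no forward flow enters $v_{l,t}$, that is, only if $u_{l,t-1}=u_{l+1,t-1}+D_{l,t-1}$. Each state therefore has at most two predecessors, which gives the first bound.

In the second case, every constraint compares two variables $u_{l,t}$, or compares one with an element of $\Gamma=\{0,P_1,\dots,P_T,D_{L,1},\dots,D_{L,T}\}$. If a value outside $\Gamma$ occurs, all variables with that value can be moved slightly up or down together. Extreme flows thus use only values in $\Gamma$, and each step has $O(T^{L+1})$ transitions. □

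## 3 Totally unimodular extensions of labeling polytopes.

Let $H^*$ be a tree in which each node $v$ has $N_v$ labels. A *labeling* $a$ selects a label $a_v$ at each node. Its vector $\chi^a$ has a coordinate for each edge $vv'$ and each pair of labels $(i,i')$. The coordinate is $1$ if $(a_v,a_{v'})=(i,i')$ and $0$ otherwise. Let $P(H^*)$ be the convex hull of these vectors.

Fix an integer $r\ge1$ and put $d=2r$. A *branch of height $0$* is a path on three nodes. Its first node is its *root* and its last edge is a *tail*. A *branch of height $h\ge1$* consists of a root, a *hub* adjacent to the root, and $d$ branches of height $h-1$ whose roots are joined to the hub. Each of these $d$ branches, together with its joining edge, is a *limb* of the hub. The hub itself is not a node of its limbs.

**Theorem 2** *Let $H^*$ be a fixed tree containing $d$ node-disjoint branches of height $h$. Suppose that $N_v^r\ge\Phi$ for all $v$. Suppose also that, for each tail of these branches, the product of $N_v$ over its two ends and the $h$ hubs above it is at least $\Phi$. If $P(H^*)$ is an affine image of a face of $\{z:Mz\le\beta\}$ with $M$ totally unimodular, then $M$ has size at least $\Phi^{d/(d+1)-o(1)}$ as $\Phi\to\infty$.*

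The proof occupies the rest of this section. Constants may depend on the tree but not on the $N_v$. We write $x\gtrsim y$ for $x\ge y/(\log\Phi)^{O(1)}$.

*Passing to a cone.* Reserve a label $0$ at each node. The labelings that are zero everywhere or nowhere span a face of $P(H^*)$, obtained by setting the mixed coordinates to zero. In the preimage of this face, take the cone of feasible directions at a point mapped to the zero labeling. After we drop the coordinates involving the label $0$, this cone maps linearly onto $\mathrm{cone}\{\chi^a:a\text{ nowhere zero}\}$. From now on we discard the reserved labels. The hypotheses still hold after dividing $\Phi$ by a constant.

By splitting variables and adding slacks, write the cone as
$$\Big\{z\in\mathbb R^E_+:\sum_{j\in E} z_jg_j=0\Big\}.$$
Here the $g_j$ are the columns of a TU matrix, and $m=|E|$ is at most twice the size of $M$. We may assume $m<\Phi$. Delete the variables that vanish on the whole cone, so that the cone spans the kernel. By Farkas' lemma, the linear map can be written as $z\mapsto\sum_j z_jw_j$ with nonnegative vectors $w_j$.

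Write $g(S)=\sum_{j\in S}g_j$. Each $\chi^a$ spans an extreme ray of the image, and the extreme rays of our cone are spanned by $0/1$ vectors of circuits. So for each $a$ we can fix a circuit $C_a$ such that $g(C_a)=0$ and $\sum_{j\in C_a}w_j$ is a positive multiple of $\chi^a$. Let $w_j(e)$ be the sum of the coordinates of $w_j$ belonging to the edge $e$. Nonnegativity gives:

**Observation 1** If $w_j(e)>0$, then all labelings $a$ with $j\in C_a$ agree on both ends of $e$.

*Choosing a common element.* Fix an edge $e_0$. Some $j_0$ with $w_{j_0}(e_0)>0$ lies in $C_a$ for at least a fraction $1/m$ of all labelings. For one of the $d$ disjoint branches, call it $H$, the restrictions of these labelings form a set $\mathcal A_0$ with
$$|\mathcal A_0|\ge m^{-1/d}|\Omega|,\tag{1}$$
where $\Omega$ is the set of labelings of $H$. Since $m^{-1/d}>1/N_v$, no node of $H$ has a constant label on $\mathcal A_0$. By Observation 1, $w_{j_0}(e)=0$ for every edge $e$ of $H$. For each $a\in\mathcal A_0$, choose one extension to $H^*$ whose circuit contains $j_0$, and call that circuit $C_a$. From now on, nodes, edges and labelings are those of $H$.

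*Valid equations.* On the image cone, all edges have the same coordinate sum. So for each edge $e$ there is a linear functional $\eta_e$ with $\eta_e(g_j)=w_j(e)-w_j(e_0)$. For $a\in\mathcal A_0$ we have
$$\eta_e\big(g(C_a\setminus\{j_0\})\big)=w_{j_0}(e_0)>0.\tag{2}$$
Two edges $e,e'$ at a node $v$ also have equal sums over the coordinates that give $v$ the label $i$. This equation yields a linear functional $\theta_{v,i,e,e'}$ such that, for $S\subseteq C_a$ and $\zeta=g(S)$,
$$\theta_{v,i,e,e'}(\zeta)=\begin{cases}\eta_e(\zeta)-\eta_{e'}(\zeta)&\text{if }a_v=i,\\0&\text{otherwise.}\end{cases}\tag{3}$$
Say that $\zeta$ *shows* $v$ if $\eta_e(\zeta)$ is not the same for all edges $e$ at $v$.

**Observation 2** Let $V$ be a subspace and $v$ a node. Consider the labelings $a$ for which some $g(S)$ with $S\subseteq C_a$ lies in $V$ and shows $v$. They use at most $\dim V$ labels at $v$.

Indeed, by (3), such vectors for distinct labels are linearly independent.

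The next proposition contains all the matroid theory we need. Its vectors and subspaces lie in a space containing the columns $g_j$, to which we extend the functionals.

**Proposition 1** *There is a rooted tree of nonempty sets, called blocks, of depth $O(\log m)$. The root is $E\setminus\{j_0\}$, the leaves are singletons, and the children of a block partition it. Each non-leaf block is of one of two kinds.*

1. *In a serial block, each child $Y$ has a subspace $V_Y$ of dimension $O(1)$. For each $a\in\mathcal A_0$, the children meeting $C_a$ can be ordered so that the partial sums of the vectors $g(C_a\cap Y)$ just before and just after $Y$ lie in $V_Y$.*
2. *In a cut block, there is a digraph with at most 12 terminals. Each arc belongs to one child, and each child has at most three arcs. The arcs carry vectors $g_\alpha$ that satisfy flow conservation outside the terminals. For each $a\in\mathcal A_0$ there is a vertex set $U_a$ crossed by at most one arc of each child $Y$. The vector $g(C_a\cap Y)$ equals $g_\alpha$ if this arc $\alpha$ leaves $U_a$, equals $-g_\alpha$ if it enters $U_a$, and equals $0$ if there is no such arc.*

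*Proof* We use Seymour's theorem in the form due to Dinitz and Kortsarz [2]; see [6, Theorem 2]. It expresses a regular matroid as a sum of pieces arranged in a tree. Each piece is graphic, cographic, or of rank at most five. Adjacent pieces share nothing, one element, or a triangle of both, and other pairs are disjoint. The binary cycles of the matroid are the symmetric differences of cycles of the pieces in which the shared elements cancel.

Apply this to the matroid of the columns $g_j$. Retain the shared elements, by adding a parallel copy of each to one of its two pieces before summing. These sums preserve regularity, and the kernel of a TU representation is unique up to column signs [13]. So we may assume that the $g_j$ extend to a TU representation that includes the shared elements. Its restriction to each piece has the type of that piece. (A shared loop can only cause elements to be contracted and restored as loops, which preserves the type.)

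Root the tree at the piece containing $j_0$. Attach each $j\in E\setminus\{j_0\}$ as a leaf under its piece. Discard pieces with no such leaf below them, together with their elements. For a node $p$ of this tree, let $S_p$ be the set of leaves below it and $Z_p$ the set shared with its parent. Put $Z_p=\{j_0\}$ at the root and $Z_j=\{j\}$ at a leaf.

Fix $C=C_a$ and put $\zeta_p=g(C\cap S_p)$. We claim that if $C$ meets $S_p$, then $\zeta_p=\pm g_{z_p}$ for some $z_p\in Z_p$. This is clear at the root and the leaves. Elsewhere, $C\cap S_p$ becomes a binary cycle when we add a subset of $Z_p$. After adding the triangle if necessary, this subset is a single element $z_p$. Both $C\cap S_p$ and $C\setminus S_p$ are independent, so each forms a circuit with $z_p$. Their spans meet in the line through $\zeta_p$. Since circuit coefficients are $\pm1$, the claim follows.

For a piece $p$ with $C\cap S_p\neq\emptyset$, we have $\zeta_p=\sum_c\zeta_c$ over the children $c$ with $C\cap S_c\ne\emptyset$. These $\zeta_c$ are independent. Hence $z_p$ and the $z_c$ form a circuit of the piece, and this equation is its linear dependency.

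Now use heavy paths [17]. At each piece, call one child with the largest $|S_c|$ heavy and the others light. For a maximal heavy path $p_1,\dots,p_k$ with $k>1$, make $S_{p_1}$ a serial block with these children:

- the singleton $S_{p_k}$;
- for each piece $p_i$ that is not cographic, the sets $S_c$ of its light children;
- for each cographic $p_i$ with light children, the union of their sets $S_c$. This union is a cut block, with those sets as its children.

A root-leaf path passes through at most $\log_2m$ light children, so the depth is $O(\log m)$.

For statement 1, order the children by $i$. The partial sum on reaching $p_i$ is $\zeta_{p_1}-\zeta_{p_i}$, which lies in the span of at most six fixed columns. This deals with the singleton and the cut blocks. Within a piece of rank at most five, any order works. In a graphic piece $p$, there are vectors $\pi(x)$ at the vertices such that each column is $\pi(\text{head})-\pi(\text{tail})$. Order the light children along the cycle formed by $z_p$ and the $z_c$. The partial sums within the piece just before and after $c$ have the form $\pi(x)-\pi(x_0)$, possibly minus the vector $\zeta$ of the heavy child. Here $x$ is an end of an arc in $Z_c$, and $x_0$ is an end of an arc in $Z_p$. All these vectors lie in a fixed subspace of bounded dimension.

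For statement 2, the columns of a cographic piece satisfy flow conservation in a suitable digraph. The dependency above is the signed cut of a vertex set $U_a$; take $U_a=\emptyset$ if $C$ misses $S_p$. Give each light child $c$ the arcs in $Z_c$. Remove the at most six remaining arcs and call their ends terminals. □

We will descend through the blocks while fixing more and more labels. Let $B$ be a set of nodes. For a hub $u$, let $\tau(B,u)$ be the set of edges in those limbs of $u$ that avoid $B$. For a tail $u$, let $\tau(B,u)=\{u\}$. We call these edges the *targets*. The pair $(B,u)$ is a *position* if $|B|<r$, all hubs above $u$ lie in $B$, and $u$ is a tail or a hub outside $B$.

A block $X$ is *positive* for $a$ at a position if $\eta_e(g(C_a\cap X))>0$ for every target $e$. A *state* consists of a position $(B,u)$, a block $X$, and a nonempty set $\mathcal A\subseteq\mathcal A_0$ of labelings that agree on $B$ and for which $X$ is positive. Its *weight* is $\rho=|\mathcal A|/|X|$.

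A state *advances* if either $|\Omega|/\Phi\gtrsim\rho$, or there is a state of weight $\gtrsim\rho$ with a strictly larger set $B$. Note that at most $|\Omega|/\Phi$ labelings agree on $r$ given nodes. A state is *minimal* if $u$ is a hub and no child of $X$ is positive for any $a\in\mathcal A$.

**Proposition 2** *A minimal state with a serial block advances.*

*Proof* Fix $a\in\mathcal A$, and let $0=\zeta_0,\dots,\zeta_k=g(C_a\cap X)$ be its partial sums. Let $B_i$ consist of $B$ and the nodes shown by $\zeta_{i-1}$ or $\zeta_i$.

*Claim* For some $i$, either $|B_i|\ge r$, or there is a position $(B_i,u')$, with $u'$ equal to or below $u$, such that $\eta_e(\zeta_i-\zeta_{i-1})>0$ on all its targets.

Suppose that $|B_i|<r$ for all $i$. We maintain $u'$ and indices $\alpha<\beta$ with two properties:

- $\eta_e(\zeta_\alpha)\le0<\eta_e(\zeta_\beta)$ for all $e\in\tau(B,u')$;
- every hub above $u'$ lies in $B_i$ for all $\alpha<i\le\beta$.

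Start with $u'=u$, $\alpha=0$ and $\beta=k$. If $u'$ is a tail, a step at which $\eta_{u'}$ becomes positive proves the claim.

Otherwise, consider the edges joining $u'$ to its limbs that avoid $B$. Shrink $[\alpha,\beta]$ to a minimal interval such that $\eta$ is positive on none of these edges at $\alpha$ and on all of them at $\beta$. Every $\zeta_i$ with $\alpha<i<\beta$ then shows $u'$. Note that $\eta_e(\zeta)$ is constant on any limb in which $\zeta$ shows no node. So if $\beta=\alpha+1$ and $u'\notin B_\beta$, the position $(B_\beta,u')$ proves the claim.

In all other cases, $u'\in B_i$ for every $\alpha<i\le\beta$. Since $d=2r$, some limb of $u'$ avoids $B_{\alpha+1}\cup B_\beta$. Replace $u'$ by the top hub of that limb, or by its tail if it has no hub. Both properties persist, and the process ends. This proves the claim.

For each $a$, record the child $Y$ added at step $i$, the set $B_i$, the labels on $B_i$, and $u'$ if it is defined. By Observation 2 applied to $V_Y$, each child occurs in $O(1)$ records. The children partition $X$, so some record is shared by a set $\mathcal A'$ with $|\mathcal A'|/|Y|\gtrsim\rho$. If $|B_i|\ge r$, then $|\mathcal A'|\le|\Omega|/\Phi$. Otherwise we have a new state. In that case $B_i\ne B$, since $B_i=B$ would force $u'=u$ and contradict minimality. □

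**Proposition 3** *A minimal state with a cut block advances.*

*Proof* We use the equations (3) to produce many paths in the digraph, and then bisect them.

*Pointers.* A *pointer function* $y$ assigns to each node $v$ and label $i$ an edge $y(v,i)$ at $v$. The edge at $v$ that *points to* an edge $e$ is the first edge of the path that starts at $v$ and ends with $e$. Let $e_1$ be the edge at the root of $H$, and let $e_v$ be the edge at $v$ that points to $e_1$. Put
$$\ell_y=\eta_{e_1}+\sum_{v,i}\theta_{v,i,y(v,i),e_v}.$$
For $\zeta=g(S)$ with $S\subseteq C_a$, equation (3) gives
$$\ell_y(\zeta)=\eta_{e_1}(\zeta)+\sum_v\big(\eta_{y(v,a_v)}(\zeta)-\eta_{e_v}(\zeta)\big).$$
The choice of pointer is irrelevant at nodes that $\zeta$ does not show. By telescoping,
$$\ell_y(\zeta)=\eta_e(\zeta)\quad\text{if } y(v,a_v)\text{ points to }e\text{ for every }v\text{ shown by }\zeta.\tag{4}$$

Let $\mathcal Y$ contain at least a fraction $2^{-\Delta}$ of all pointer functions. We can declare $O(\Delta)$ pairs $(v,i)$ *bad* so that, on any set of at most $|V(H)|$ other pairs, every assignment of pointers occurs in a constant fraction of $\mathcal Y$. To see this, take a maximal disjoint family of sets of at most $|V(H)|$ pairs on which some assignment has less than half its uniform frequency. Each set falls short of maximum entropy by a positive constant. By subadditivity of entropy there are $O(\Delta)$ sets. Declare their members bad.

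*Settling.* Put $q=(\log\Phi)^4$. To *settle* means to do the following.

- While some label at a node $v\notin B$ has frequency at least $1/q$ in $\mathcal A$, restrict $\mathcal A$ to that label and add $v$ to $B$. If $|B|$ reaches $r$, stop the whole process.
- If $u$ is a hub that now lies in $B$, replace it by the top hub of one of its limbs that avoids $B$, or by the tail of that limb if it has no hub.
- Restrict $\mathcal Y$ so that $y(v,a_v)$ points to the targets for all $v\in B$.

All targets lie in the same direction from a node of $B$, and the target set only shrinks. So the last requirement is well defined, and pointers fixed earlier remain correct.

*Start.* Restrict $\mathcal A$ by a constant factor so that all $U_a$ contain the same terminals. By flow conservation, $\zeta=g(C_a\cap X)$ is then independent of $a$. Let $\mathcal Y$ be the set of all pointer functions, and settle. By Observation 2, each node shown by $\zeta$ has a constant label on $\mathcal A$, so it now lies in $B$. Hence (4) gives $\ell_y(\zeta)>0$ for every $y\in\mathcal Y$.

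The numbers $\ell_y(g_\alpha)$ thus form a flow with positive net outflow from $U_a$. By flow decomposition there is a simple path $\Pi_y$ from a terminal in $U_a$ to a terminal outside it, which traverses each arc in the direction of positive flow. The same path serves all $a\in\mathcal A$. Give each arc of a child $Y$ the length $|Y|$. Restrict $\mathcal Y$ by a factor $m^{O(1)}$ so that all the paths have the same ends and the same length $W\le3|X|$.

*Bisection.* Repeat the following round until the paths consist of one common arc.

1. In each $\Pi_y$, choose an arc such that the parts before and after it have length at most $W/2$. Restrict $\mathcal Y$ by a factor $m^{O(1)}$ so that this arc, its direction and the two lengths are independent of $y$.
2. Delete from $\mathcal A$ the labelings that use a bad pair at a node outside $B$.
3. For each $a$, one of the three parts of the path starts in $U_a$ and ends outside it. Which parts do so is independent of $y$. Assign $a$ to one such part. Keep the part with the largest ratio of assigned labelings to length, together with those labelings.
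4. Settle.

There are $O(\log m)$ rounds. The pairs newly fixed in step 4 are not bad, so that step shrinks $\mathcal Y$ by only a constant factor. Thus $\Delta=O(\log^2\Phi)$ throughout. Because we settled beforehand, step 2 deletes a fraction $O(\Delta/q)$ of $\mathcal A$, and these fractions sum to $o(1)$. Step 3 does not decrease $|\mathcal A|/W$. All the settling together costs at most a factor $q^r$. Therefore $|\mathcal A|/W\gtrsim\rho$ throughout. If $|B|$ ever reaches $r$, then $|\Omega|/\Phi\ge|\mathcal A|\gtrsim\rho$ and we are done.

Otherwise we end with one arc, belonging to a child $Y$, and $W=|Y|$. It carries positive flow out of $U_a$, so
$$\ell_y(g(C_a\cap Y))>0\quad\text{for all }a\in\mathcal A,\ y\in\mathcal Y.$$
Perform step 2 once more. For each remaining $a$ and each target $e$, some $y\in\mathcal Y$ has $y(v,a_v)$ pointing to $e$ at every node. By (4), $Y$ is positive for $a$. So we have a state of weight $\gtrsim\rho$. Its set $B$ has grown, since otherwise the position would be unchanged, contrary to minimality. □

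*Proof (of Theorem 2)* We first show that every state advances. Suppose that $u$ is a tail. For each $a\in\mathcal A$, some $j\in C_a\cap X$ has $w_j(u)>0$. The labelings with a given $j$ agree on both ends of $u$ and on the hubs above it. Hence $\rho\le|\Omega|/\Phi$.

Suppose that $u$ is a hub. Assign each $a\in\mathcal A$ to a block at or below $X$ that is positive for $a$ and has no child positive for $a$. The sizes of all blocks at or below $X$ sum to $O(|X|\log m)$. So one of them gives a minimal state of weight $\gtrsim\rho$. If this block is a singleton, Observation 1 shows that its labelings agree on $u$ and on a whole limb of $u$. They also agree on the hubs above $u$, so there are at most $|\Omega|/\Phi$ of them. Otherwise Proposition 2 or 3 applies.

By (2), the root block, $\mathcal A_0$, $B=\emptyset$ and the top hub of $H$ (its tail if $h=0$) form a state. By (1), its weight is at least $m^{-1-1/d}|\Omega|$. The set $B$ can grow fewer than $r$ times. Hence $m^{1+1/d}\gtrsim\Phi$. □

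## 4 One source and any fixed set of sink echelons.

**Theorem 3** *Fix $L$, a nonempty set $K\subseteq\{1,\dots,L\}$ and $\varepsilon>0$. For all large $T$ there is an instance with the single source $v_{0,1}$ and integer demands in the echelons of $K$ for which every TU formulation has size at least $T^{\sigma+1-\varepsilon}$.*

*Remark 1* The proof uses only costs that vanish on the forward arcs. So the bound holds even when storage is free.

No flow goes below the last sink echelon, so we assume $L\in K$. We first set up a way to design sets of optimal flows.

A *layout* is a sequence of *symbols* $0,\dots,R$. Each symbol has a *level* in $\{1,\dots,L\}$, and symbol $0$ has level $1$. Symbol $i$ has a *window* $(i,l)$ for each echelon $l$ from its level to $L$. A window is a finite nonempty list of *options*, each with an integer *value*. All values are zero if $l\notin K$ or $i=0$. A *choice* selects one option from every window. Write $s_{i,l}$ for the selected value, and put
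$$x_{i,l}=\sum_{m\ge l}s_{i',m}-\sum_{m\ge l}s_{i,m},\tag{5}$$
where $i'$ is the first symbol after $i$ of level at most $l$. If there is no such symbol, the first sum is zero.

**Proposition 4** *For every layout there is a single-source instance with sinks in the echelons of $K$ and with one period for each option and each symbol. Each option is a downward arc. There is a fixed-charge cost $c^1$, zero on forward arcs, whose optimal extreme flows correspond bijectively to the choices. The flow of a choice uses exactly the selected downward arcs. It carries $\kappa_{i,l}+x_{i,l}$ on the arc selected in $(i,l)$, where $\kappa_{i,l}$ is a constant.*

*Proof* Arrange the windows in time in lexicographic order of $(i,l)$, and the options of each window in order of nondecreasing value. An option of $(i,l)$ is the downward arc into echelon $l$ in its period. The demand at its head is the next option's value minus its own, or zero for the last option. After the windows of each symbol, add one period with a large demand $\Delta$ in echelon $L$. We call this sink the *anchor* of the symbol.

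Call an extreme flow *regular* if it uses one arc of each window and no other downward arc. Each choice determines one regular flow: trace back from each sink, moving up whenever a selected arc allows it. A path through $(i'',m)$ enters each echelon $l\le m$ through the last symbol at or before $i''$ of level at most $l$. In particular, the path to an anchor uses all the windows of its symbol.

With $i'$ as in (5), the arc selected in $(i,l)$ therefore serves:

- the anchors of $i,\dots,i'-1$ and all demands of the symbols strictly between $i$ and $i'$;
- for $m\ge l$, the demands of $(i,m)$ from its selected period onward;
- for $m\ge l$, the demands of $(i',m)$ before its selected period.

Their total is a constant plus $x_{i,l}$.

Give the options of symbol $i$ the unit price $R-i$. In a regular flow, the price paid by a sink in a window depends only on whether it precedes the selected period. So there are nonnegative setup charges on the options, independent of $\Delta$, under which all regular flows cost the same. Let $Z$ be the sum of these charges plus $LR$ times the total demand outside the anchors. Add $Z+1$ to the setup charge of every option. Choose $\Delta>(\omega+1)(Z+1)$, where $\omega$ is the number of windows. Give all other downward arcs a prohibitive setup charge.

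Regular flows serve every anchor at its least possible unit price. If a window of symbol $i$ is unused, the anchor of $i$ costs at least $\Delta$ more, which exceeds any possible saving. If all windows are used and one is used twice, the extra charge $Z+1$ exceeds any possible saving. Hence the optimal extreme flows are exactly the regular ones. □

Call a function $\Psi$ of the choices *realizable* if
$$\Psi=\sum_{(i,l)}\varphi_{o(i,l)}(x_{i,l}),$$
where $o(i,l)$ is the selected option and each $\varphi_o:\mathbb Z\to\mathbb R$ is concave. Suppose that we have a map from the minimizers of $\Psi$ onto the labelings of a tree $H^*$. An edge of $H^*$ is *visible* in a window $(i,l)$ if all $\varphi_o$ in that window are strictly concave and, on the minimizers, the pair $(o(i,l),x_{i,l})$ determines both labels of the edge.

**Proposition 5** *If every edge is visible in some window, then $P(H^*)$ is an affine image of a face of every formulation of the instance in Proposition 4.*

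*Proof* On an option $o$ of $(i,l)$, put $c^2(0)=0$ and
$$c^2(\xi)=\varphi_o(\xi-\kappa_{i,l})+\mu\xi+\mu$$
for the integers $\xi$ from $1$ to the total demand. Interpolate linearly and extend by a constant. Put $c^2=0$ on the other arcs. For large $\mu$ these functions are nonnegative and concave. The terms containing $\mu$ have the same total on all regular flows. So for small $\delta>0$, the optimal extreme flows for $c^0=c^1+\delta c^2$ are the minimizers of $\Psi$.

Let $\lambda$ be a vector in the space of $P(H^*)$. By visibility, there is a piecewise linear perturbation $c^\lambda$, linear in $\lambda$, whose value on a minimizer with labeling $a$ is $\lambda^\top\chi^a$. It affects only options with strictly concave $\varphi_o$. Hence $c^0+tc^\lambda$ is an admissible cost for small $t>0$.

Let $Q^0$ be the optimal face of the formulation for $c^0$. Define an affine map $\psi$ by $\lambda^\top\psi(z)=\gamma_0(c^\lambda)+\gamma(c^\lambda)^\top z$. Compute the right derivative of $\mathrm{OPT}(c^0+tc^\lambda)$ at $t=0$, once from the formulation and once from the extreme flows. This gives
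$$\min_{z\in Q^0}\lambda^\top\psi(z)=\min_a\lambda^\top\chi^a.$$
Since $\lambda$ was arbitrary, $\psi(Q^0)=P(H^*)$. □

*Proof (of Theorem 3)* Fix a small $\delta>0$ and an integer $r\ge(\sigma+1)/\delta$, and put $d=2r$. Let $n$ be large and $\nu=\lceil n^\delta\rceil$. Let $\Lambda$ be an integer that is sufficiently large in terms of $n$.

*The tree.* Take $d$ branches of height $L-1$. Join the top hub of each to the root of the next; if $L=1$, use the last node in place of the top hub. A branch of height $j$ and its hub have *level* $L-j$. The label sets are as follows.

- The root of a branch of any height has labels $1,\dots,\nu$.
- Both ends of a tail have labels $1,\dots,n$.
- A hub of level $l$ has as labels the vectors of *digits* $(j_m)_{m\in K,\,m\ge l}$ with $-n\le j_m\le n$.

Since $\sum_{l=1}^{L-1}|K\cap[l,L]|=\sigma-1$, Theorem 2 applies with $\Phi=n^{\sigma+1}$.

*The symbols.* A window not described below has a single option of value zero.

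- A *blank* $\square_l$ has level $l$.
- The root of a branch of level $l$ is represented by a symbol of level $l$. Its window in echelon $L$ selects the root's label, which is also the value. If $l=L$, this window also selects the label of the middle node of the path, with no effect on the value.
- The last node of a tail is represented by a symbol of level $L$. Its window selects the label, which is also the value.
- A *copy* of a hub of level $l$ is a symbol of level $l$. For each $m\in K$ with $m\ge l$, its window in echelon $m$ selects a digit $j_m$ and has value $\Lambda(10n)^mj_m$.
- In a *marked* copy, the window in echelon $L$ also selects a *mark* $t\in\{1,\dots,\nu\}$, which adds $\Lambda t$ to the value.

*The layout.* A branch of height $0$ is written as its root symbol followed by the symbol of its last node. Consider a branch of level $l<L$ with root symbol $c$, hub $u$, and sub-branches written as $W_1,\dots,W_d$. It is written as
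$$c\ \ (\hat u\ \square_{l+1}\ u\ \square_{l+1})\ \ (\hat u\ W_1\ u\ \square_{l+1})\ \cdots\ (\hat u\ W_d\ u\ \square_{l+1})\ \ \hat u\ \ \square_l,$$
where each $\hat u$ is a new marked copy and each $u$ is a new unmarked copy. The layout is $\square_1$ followed by the $d$ top branches. If $L>1$, omit the final blank of each top branch except the last, so that the next root takes its place.

Each edge between a hub and a root now corresponds to a marked copy standing next to that root's symbol. We call these two symbols *tied*. A choice is *consistent* if:

- each tied mark equals the label of its root;
- consecutive copies of a hub of level $l$ have equal digits in echelon $l$ (if $l\in K$) and opposite digits in all later echelons.

Reading each hub's label from its first copy maps the consistent choices onto the labelings. We construct a realizable function, in four parts, whose minimizers are the consistent choices.

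*Part 1: linking the copies.* Fix a hub of level $l$ and number its copies $0,\dots,k$. Let $p_i$ be the value of copy $i$ in echelon $l$, and let $q_i$ be the sum of its values in the later echelons. The parallelogram law gives
$$\begin{aligned}\sum_{i<k}(p_{i+1}+q_{i+1}-p_i+q_i)^2={}&4\sum_{i\le k}(p_i^2+q_i^2)-2(p_0+q_0)^2-2(p_k-q_k)^2\\&-\sum_{i<k}(p_{i+1}+q_{i+1}+p_i-q_i)^2.\end{aligned}\tag{6}$$

Pretend for the moment that all root symbols have value zero. Then every term on the right is realizable, by (5).

- The term $4p_i^2$ depends only on an option.
- All symbols between consecutive copies have level greater than $l$. So the $i$th term of the last sum contributes $-(x+2p_i)^2$, where $x$ is the quantity (5) for the window of copy $i$ in echelon $l$. We call this window a *link*.
- The two end terms are $-2x^2$ in the window of $c$ in echelon $l$, and $-2(x+2p_k)^2$ in the window of copy $k$ in echelon $l$.
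- Each copy is directly followed by a blank or a root of level at most $l+1$. Hence $q_i^2=-\sum_{m>l}(2s_mx_m+s_m^2)$, where $s_m$ and $x_m$ refer to the copy's window in echelon $m$. For each option this is affine in $x_m$.

Use these functions with the actual root values. Their sum is the left side of (6) plus one *error* for each tied copy. The error depends only on that copy's options and the label of its root. For fixed $n$ it is $O(\Lambda)$.

*Part 2: freeing the marks.* Exactly one of the copies $i$ and $i+1$ is marked; let $t$ be its mark. Then
$$p_{i+1}+q_{i+1}-p_i+q_i=\Lambda(Z+t),$$
where $Z$ is a multiple of $10n$. Sums and differences of digits have absolute value at most $2n$. So $Z=0$ exactly when the digits of the two copies are related as consistency requires. Add the term $-\Lambda^2t^2$, which depends only on an option. The square becomes $\Lambda^2Z(Z+2t)$. This is zero if $Z=0$ and at least $\Lambda^2$ otherwise.

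*Part 3: enforcing the ties.* Every function $F(o(i,L),s_{i+1,L})$ is realizable. Indeed, $s_{i+1,L}=x_{i,L}+s_{i,L}$, so $F-\mu s_{i+1,L}^2$ is strictly concave in $x_{i,L}$ for large $\mu$. Here $F$ is extended by zero outside its finite domain. The term $\mu s_{i+1,L}^2$ can be added back in the next window.

The value of a marked copy in echelon $L$ determines its mark. We can therefore charge $\Lambda^2$ for each violated tie, whichever of the two symbols comes first. Apply the same device with $F=0$ in the other windows of echelon $L$. All functions in that echelon are then strictly concave.

*Part 4: cancelling the errors.* For each tied copy, choose a link between it and a neighboring copy. On a consistent choice, this link satisfies
$$x+2p_i=\Lambda\Big(\sum_{m\in K,\ m\ge l}\pm2(10n)^mj_m\ \pm t\Big),\tag{7}$$
with fixed signs. Here $(j_m)$ is the hub's label and $t$ is the mark. The right side determines both, and hence determines the error.

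Subtract the error from the link's function at each such value of $x$. In a link, $x$ is always a multiple of $\Lambda$. On these multiples, $-\frac12(x+2p_i)^2$ has second differences $-\Lambda^2$, while the corrections are $O(\Lambda)$. So we can add the corrections to this half of the function and interpolate linearly without losing concavity. The other half keeps the sum strictly concave on $\mathbb Z$.

*Conclusion.* The resulting realizable function is zero on consistent choices. On all others it is at least $\Lambda^2-O(\Lambda)>0$. By (7), every edge at a hub is visible in a link. For every other edge, both labels are determined by an option in echelon $L$ and the value of the next symbol in that echelon. These edges are therefore visible too.

By Proposition 5 and Theorem 2, every TU formulation has size at least $n^{(\sigma+1)d/(d+1)-o(1)}$. The layout has $O(1)$ windows with $O(n\nu)$ options each, so it needs $O(n^{1+\delta})$ periods. Given $T$, take the largest $n$ that fits and append periods without demand. Choosing $\delta$ small enough completes the proof. □

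## 5 Fixed-charge costs.

We now take $K=\{L\}$ and restrict the costs to the classical lot-sizing form. Each downward arc has a nonnegative setup charge and unit price, and each forward arc has a nonnegative unit price. Every extended formulation of the convex hull of the usual mixed-integer model is a formulation for this class.

**Theorem 4** *Fix $L$ and $\varepsilon>0$. For all large $T$ there is an instance with the single source $v_{0,1}$ and sinks in echelon $L$ for which every TU formulation for fixed-charge costs has size at least $T^{L-\varepsilon}$.*

*Proof* Use the construction of Theorem 3, but give the last node of each tail only $\nu$ labels. Theorem 2 now applies with $\Phi=n^L$.

In each window, only $O(n\nu^2)$ pairs $(o,x)$ occur in consistent choices. To see this, note that (5) involves two symbols. If both are copies, they belong to the same hub, so one digit determines the other. A root of level $L$ has $n\nu$ options but only $\nu$ values, and it is followed by a symbol with $\nu$ options. All other symbols that are not copies have at most $\nu$ options in each window.

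Replace each option $o$ by one option $(o,\xi)$, with the same value, for each $\xi$ that occurs with $o$ in a consistent choice. Give $(o,\xi)$ an affine function that lies above $\varphi_o$ on $\mathbb Z$ and equals it at $\xi$. If $\varphi_o$ is strictly concave, choose this function so that equality holds only at $\xi$. The minimum is unchanged, and the new minimizers map onto the old ones. In a window where an edge was visible, the selected option alone now determines both labels.

Apply Proposition 4 to the new layout. In the proof of Proposition 5, use the affine expression for $c^2$ at all positive flows, so that $c^0$ is a fixed-charge cost. The perturbations $c^\lambda$ need only change the setup charges of options, which are positive. That proof therefore applies to every formulation for fixed-charge costs. The instance has $O(n^{1+2\delta})$ periods, and Theorem 2 gives the bound. □

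## 6 Remaining questions.

With one source and general concave costs, Theorems 1 and 3 determine the exponent for every fixed set of sink echelons. Two neighboring exponents are determined only to within one. With many sources and sinks in the last echelon, the exponent lies between $L+1$ and $L+2$. With one source, sinks in the last echelon and fixed-charge costs, it lies between $L$ and $L+1$. We also do not know whether the $\varepsilon$ in Theorem 3 can be removed.
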